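# Lower Bounds for Finding a Common Base of a Pair of Matroids by Deterministic Pivoting

Claude

*Autonomous unpublished manuscript*

**Abstract:** The approximate-weight-splitting algorithm of Shigeno and Iwata keeps one base of each of two matroids $M_1$ and $M_2$, of rank $r$ on $n$ elements, and updates them through fundamental cocircuits of $M_1$ and fundamental circuits of $M_2$. This paper gives lower bounds for all deterministic algorithms built from these operations. We assume $n\ge 6r$, and the bounds hold even for zero weights. For $n=\Theta(r)$, finding a common base takes $\Omega(n^{10/7}/\log^{2/7}n)$ steps. Finding a common independent set of size $(1-\delta)r$ then takes $\Theta(n/\delta)$ steps for all $\delta$ from a small constant down to a constant multiple of $n^{-3/7}\log^{2/7}n$, so the Shigeno–Iwata algorithm, stopped early, is optimal in this class. For every $n\ge 6r$, an algorithm of the class that finds a common base with $\mathrm O(r\log r)$ exchanges must compute $\Omega(n\sqrt{r/\log r})$ fundamental circuits, which is within a factor $\mathrm O(\sqrt{\log r})$ of the known upper bound.

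**Keywords:** matroid intersection, auction algorithm, lower bound, fundamental circuit, discrepancy

## 1 Introduction

Let $M_1$ and $M_2$ be matroids of rank $r$ on the same $n$ elements, and suppose that they have a common base. Combinatorial algorithms usually search for one by computing fundamental circuits or cocircuits and exchanging one element at a time. M. Shigeno and S. Iwata [14] gave a particularly simple algorithm of this type, an approximate form of the weight-splitting algorithm of A. Frank [8]. Each iteration uses one fundamental cocircuit of $M_1$ and at most one fundamental circuit of $M_2$. With scaling, $\mathrm O(nr\log(rW))$ iterations give a minimum-weight common base, where $W$ bounds the integral weights. They also note that a hybrid method, as in S. Fujishige and X. Zhang [9], replaces $nr$ by $n\sqrt r$ in the running time. Related auction algorithms are due to J. Blikstad and T.-W. Tu [4] and to C.-C. Huang and Y. Kobayashi [12].

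We ask how far the number of iterations can be reduced when the two operations are kept and every other rule is left open. A *pivoting algorithm* holds one base of each matroid and changes them by single exchanges. It sees all fundamental circuits and cocircuits of its base of $M_1$ for free, and it requests the fundamental circuits of its base of $M_2$ one at a time. Its memory and computation are unlimited.

For deterministic pivoting algorithms and $n\ge 6r$, we prove a trade-off between requests, exchanges and accuracy (Theorem 11). To describe its consequences, put

$$\tau(n,r)=\max\left\{\left(\frac{r^4}{n\log^2 n}\right)^{1/7},\ \left(\frac r{\log n}\right)^{1/3}\right\},$$

and suppose that $\tau(n,r)$ exceeds a suitable constant.

1. Finding a common base takes $\Omega(n\,\tau(n,r))$ steps. For $n=\Theta(r)$, the exponent of $n$ in the iteration bound of [14] therefore cannot be brought below $10/7$.
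2. Finding a common independent set of size $(1-\delta)r$ takes $\Theta(n/\delta)$ steps when $C/\tau(n,r)\le\delta\le 1/1024$, where $C$ is a constant. The algorithm of [14], stopped early, attains this bound.
3. Finding a common base with $\mathrm O(r\log r)$ exchanges takes $\Omega(n\sqrt{r/\log r})$ requests. The method of W. H. Cunningham [7], as implemented by D. Chakrabarty et al. [6], uses that many exchanges and $\mathrm O(n\sqrt r)$ requests.

The earlier lower bounds known to us on the number of oracle calls are at most of order $n\log n$, and they concern other oracles. N. J. A. Harvey [11] proved a deterministic bound of $(\log_2 3)n-\mathrm o(n)$ independence queries. J. Blikstad et al. [3] proved a deterministic bound of $\Omega(n\log n)$ independence or dynamic rank queries. Our bounds are superlinear by a polynomial factor, although one request may return $r+1$ elements. We do not claim them for those two oracles.

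The closest construction is that of D. Chakrabarty, Y. Chen and S. Khanna [5], which builds on E. Balkanski and Y. Singer [1]. They use two nested matroids to show that parallel algorithms need $\tilde\Omega(n^{1/3})$ rounds. We take from them the idea of a chain of constraints in which each member conceals the next. We add two ingredients. First, each constraint of $M_2$ has a few exceptional elements, placed where the algorithm has not recently looked. This lets one link of the chain withstand $\Omega(n)$ requests. Second, the chain is chosen during the run by discrepancy theory [2]. This allows more links than the roughly $r^{1/3}$ of a uniformly random chain.

Section 2 defines pivoting algorithms and records the upper bounds. Section 3 describes the adversary, assuming that it can always select a suitably balanced set. Section 4 shows that it can, and derives the lower bounds.

## 2 Preliminaries

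All matroids have rank $r$ and ground set $E$, with $|E|=n$, and are described by their bases. We write $B+e$ and $B-e$ for $B\cup\{e\}$ and $B\setminus\{e\}$. Logarithms are natural. For a base $B$ of $M_i$ and $e\notin B$, the fundamental circuit is

$$C_i(B|e)=\{e'\in B+e\mid B+e-e'\text{ is a base of }M_i\}.$$

The fundamental circuits of $B$ together determine its fundamental cocircuits. Our examples are *nested matroids*, given by the following standard fact.

**Lemma 1.** *Let $S_1,\dots,S_k\subseteq E$ form a chain under inclusion, and let $c_1,\dots,c_k$ be integers. If the family of $r$-subsets $B$ with $|B\cap S_j|\le c_j$ for all $j$ is nonempty, it is the base family of a matroid.*

**Proof.** Let $B,B'$ be members and $e\in B\setminus B'$. Let $S$ be the largest $S_j$ that avoids $e$ and whose constraint is tight for $B$, or $S=\emptyset$ if there is none. Then $|B'\setminus S|\ge|B\setminus S|$, so there is an element $e'\in B'\setminus(B\cup S)$. The set $B-e+e'$ satisfies all constraints. ∎

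We use one result from discrepancy theory.

**Lemma 2** (N. Bansal, D. Dadush, S. Garg and S. Lovett [2, Theorem 1.3])**.** *For vectors $a_1,\dots,a_k$ of Euclidean norm at most $1$, there are random signs $x_1,\dots,x_k\in\{-1,1\}$ such that $\mathbf E\exp\langle\theta,\sum_j x_ja_j\rangle\le\exp(20\|\theta\|^2)$ for every vector $\theta$.*

We now define the class of algorithms. A *pivoting algorithm* is given a base $B_1$ of $M_1$ and a base $B_2$ of $M_2$, with the promise that a common base exists. At all times it sees $C_1(B_1|e)$ for every $e\notin B_1$. It has no other access to the matroids except for the following two kinds of *steps*.

(S1) Choose $e\notin B_1$ and $e'\in C_1(B_1|e)-e$, and replace $B_1$ by $B_1+e-e'$.

(S2) Choose $e\notin B_2$ and receive $C_2(B_2|e)$. Then choose $e'\in C_2(B_2|e)$, possibly $e'=e$, and replace $B_2$ by $B_2+e-e'$.

A step (S2) is a *request* for $e$. A step of either kind that changes a base is an *exchange*. The algorithm may output any subset of $E$, whether or not it has held that set.

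**Observation 3.** *A pivoting algorithm can do each of the following:*

(1) *move either base to the greedy base for a given order of $E$, in at most $n$ steps;*

(2) *restore a minimum-weight base in at most one step, after one weight for $M_1$ is changed or one weight for $M_2$ is lowered.*

For (1), go through $E$ once. Insert each element that is outside the current base, and delete the element of the resulting circuit that comes last in the order. Every element outside the final base was last in some circuit, so it is not in the greedy base. For (2), take a lightest element of the fundamental cocircuit when the weight of a base element rises. Take a heaviest element of the fundamental circuit when the weight of any other element falls.

Thus an iteration of the algorithm of [14] takes at most two steps, and the start of a scaling phase takes at most $2n$. This remains true under any deterministic change of the increments, the selection and tie-breaking rules, the initial splittings or the scaling schedule.

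The effect of stopping that algorithm early is known; see [4, Section 3]. We include the short argument.

**Lemma 4.** *For $0<\delta\le1$, a deterministic pivoting algorithm finds a common independent set of size at least $(1-\delta)r$ in $\mathrm O(n/\delta)$ steps.*

**Proof.** Run the algorithm of [14, Section 3] with zero weights and increment $1$. Each iteration selects an element $e^-\in B_1\setminus B_2$ and raises its weight $\overline{\boldsymbol u}(e^-)$ by one. Put $h=\lceil 2/\delta\rceil$, select only elements with $\overline{\boldsymbol u}(e^-)<h$, and stop when there is none. This takes at most $nh$ iterations.

By [14, Observations 3–5], $B_1$ is $\overline{\boldsymbol u}$-minimum, $B_2$ is $\overline{\boldsymbol v}$-minimum and $\overline{\boldsymbol u}+\overline{\boldsymbol v}\le\mathbf 1$. Moreover, there is a vector $\boldsymbol p\ge-\overline{\boldsymbol v}$ that equals $\overline{\boldsymbol u}+\mathbf 1$ on $B_1$ and vanishes on $B_2\setminus B_1$. For a common base $B$, we get

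$$h|B_1\setminus B_2|\le\boldsymbol p(B_1)-\boldsymbol p(B_2)\le r+\overline{\boldsymbol u}(B_1)+\overline{\boldsymbol v}(B_2)\le r+\overline{\boldsymbol u}(B)+\overline{\boldsymbol v}(B)\le2r.$$

Hence $|B_1\cap B_2|\ge(1-\delta)r$. ∎

**Remark 1.** *An algorithm that maintains a common independent set $I$ can be simulated by keeping $I\subseteq B_1\cap B_2$. For $e\notin B_i$, either $C_i(B_i|e)$ is the circuit of $I+e$, or $I+e$ is independent and one exchange puts it inside $B_i$. The algorithm of [6, Section 4] has $\mathrm O(\sqrt r)$ phases. Each makes $\mathrm O(n)$ searches for an arc leaving a given vertex of the exchange graph, and a search needs at most one request. Its shortest augmenting paths have total length $\mathrm O(r\log r)$ by [7]. So $\mathrm O(n\sqrt r)$ requests and $\mathrm O(r\log r)$ exchanges suffice to find a common base.*

## 3 The Adversary

In this section, we construct a hard pair of matroids for a given deterministic pivoting algorithm $\mathcal A$.

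The run is divided into rounds. In round $t$, the adversary pretends that every base of $M_1$ has at least $\alpha_t$ elements in a set $R_t$, while every base of $M_2$ has at most $\beta_t<\alpha_t$. Such matroids have no common base. After the round, the adversary removes the conflict by exempting a few elements of $R_t$ from the constraint of $M_2$. It then sets up a new conflict on a slightly smaller set $R_{t+1}$.

Let $n\ge6r$, let $T\ge1$ and $X\ge r$ be integers, and let $\gamma>0$. We put $g=\lceil2\gamma\rceil$ and assume

$$gT^2\le r/8192.\tag{3.1}$$

Let $\rho$ be the power of $1/2$ with $1/(128T)<\rho\le1/(64T)$, and put $D=\lfloor\rho r/2\rfloor$. By (3.1),

$$D\ge\rho r/4>r/(512T)\ge16gT.\tag{3.2}$$

Define integers $\alpha_t,\beta_t,d_t$ for $0\le t\le T$ by $\alpha_0=r$, $\beta_0=r-D$ and

$$\alpha_{t+1}=\lfloor(1-\rho)\alpha_t\rfloor-g,\qquad\beta_{t+1}=\lceil(1-\rho)\beta_t\rceil+g,\qquad d_t=\alpha_t-\beta_t.$$

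**Lemma 5.** *For $0\le t<T$, we have*

$$D/2\le d_t\le\alpha_t-\alpha_{t+1}\le2\rho r-\gamma,\qquad r/2\le\alpha_{t+1}\le r.\tag{3.3}$$

*For $0\le s<t\le T$, we have*

$$\alpha_t\le(1-\rho)^{t-s}\alpha_s-\gamma(t-s),\qquad\beta_t\ge(1-\rho)^{t-s}\beta_s+\gamma(t-s).\tag{3.4}$$

**Proof.** Since $(1-\rho)^T\ge63/64$ and $g\ge2\gamma$, unrolling the recursions gives (3.4). Every $\alpha_t$ is at most $r$, and so

$$\rho\alpha_t\le\alpha_t-\alpha_{t+1}\le\rho r+2g.$$

The right-hand side is at most $2\rho r-\gamma$, because $\rho r\ge2D\ge32g$. Summing over $t$ gives $\alpha_t\ge r-r/64-2gT\ge r/2$ for $t\le T$. Hence $\alpha_t-\alpha_{t+1}\ge D$.

Finally, $(1-\rho)d_t-4g\le d_{t+1}\le(1-\rho)d_t$. With (3.2), this gives $D\ge d_t\ge63D/64-4gT\ge D/2$. ∎

The adversary builds a chain $R_0\supseteq F_0\supseteq R_1\supseteq F_1\supseteq\cdots$. In round $t$ it answers according to the matroids $M_1^t$ and $M_2^t$, whose bases are the $r$-subsets $B$ satisfying

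$$\begin{aligned}M_1^t:&\quad|B\cap R_s|\ge\alpha_s\quad(0\le s\le t),\\ M_2^t:&\quad|B\cap F_s|\le\beta_s\quad(0\le s<t),\qquad|B\cap R_t|\le\beta_t.\end{aligned}$$

The first line bounds $|B\setminus R_s|$ from above, so both families have the form of Lemma 1.

We say that the run is *over* when $\mathcal A$ halts, or just after a step that takes its total above $nT/32$ requests or above $X$ exchanges. If $\mathcal A$ has then output a set of at most $r$ elements, we call this set $I$. Otherwise we put $I=\emptyset$.

An element is *touched* in round $t$ if it belongs to $B_2$ at the start of the round or is requested during the round. In the last round, the elements of $I$ also count as touched. Every value of $B_2$ in a round consists of touched elements.

The *bases of round $t$* are all values of $B_1$ and $B_2$ in that round, including the first and last. Put $y=\lceil4X/T\rceil$.

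**Algorithm** *adversary*
*input*: a deterministic pivoting algorithm $\mathcal A$

1: **begin**
2: choose $R_0\subseteq E$ with $|R_0|=n-D$; $t:=0$;
3: start $\mathcal A$ with $r$-subsets $B_1\subseteq R_0$ and $B_2\supseteq E\setminus R_0$;
4: **loop**
5: &emsp;(round $t$) continue $\mathcal A$ on $M_1^t,M_2^t$ until the run is over, or this round contains $\lfloor n/8\rfloor$ requests or $y$ exchanges;
6: &emsp;choose a set $U_t$ of $2r$ elements of $R_t$ not touched in round $t$;
7: &emsp;select $P_{t+1}\subseteq R_t$; $R_{t+1}:=R_t\setminus P_{t+1}$;
8: &emsp;**if** the selection is not good **then** fail;
9: &emsp;choose $N_t\subseteq P_{t+1}\cap U_t$ with $|N_t|=d_t$; $F_t:=R_t\setminus N_t$;
10: &emsp;**if** the run is over **then** $m:=t$ and stop, **else** $t:=t+1$
11: **end**.

The rule for line 7 is given in Section 4. The selection is called *good* if

$$\Bigl||B\cap R_{t+1}|-(1-\rho)^{t+1-s}|B\cap R_s|\Bigr|<\gamma(t+1-s)\tag{3.5}$$

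for every $s\le t$ and every base $B$ of round $s$, and in addition

$$|P_{t+1}\cap U_t|>2\rho r-\gamma,\tag{3.6}$$

$$|P_1|+\cdots+|P_{t+1}|\le n/8.\tag{3.7}$$

**Lemma 6.** *As long as the selections are good, the adversary is well defined and has at most $T$ rounds. If $s<t$ and $R_t$ has been selected, then every value of $B_1$ and $B_2$ in round $s$ satisfies*

$$|B_1\cap R_t|\ge\alpha_t+1,\qquad|B_2\cap R_t|\le\beta_t-1.\tag{3.8}$$

**Proof.** The rounds that end before the run is over contain at most $nT/32$ requests and $X$ exchanges in total. Since $\lfloor n/8\rfloor\ge n/16$, there are at most $T/2+T/4<T$ of them. Thus every round has index less than $T$.

At line 6, (3.7) gives $|R_t|\ge n-D-n/8$, and at most $2r+n/8$ elements are touched. At least $3n/4-D-2r\ge2r$ elements remain, so $U_t$ exists. The set $N_t$ exists by (3.6) and (3.3).

The sets of line 3 are bases of $M_1^0$ and $M_2^0$. Suppose that the values of $B_1$ and $B_2$ in round $s$ are bases of $M_1^s$ and $M_2^s$. Then $|B_1\cap R_s|\ge\alpha_s$ and $|B_2\cap R_s|\le\beta_s$. Now (3.5), (3.4) and integrality give (3.8).

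Since $F_s\subseteq R_s$, the case $t=s+1$ shows that the last values in round $s$ satisfy the constraints of $M_1^{s+1}$ and $M_2^{s+1}$. These are therefore matroids, and the induction continues. ∎

Suppose now that the adversary stops without failing. Let $M_1=M_1^m$, and let the bases of $M_2$ be the $r$-subsets $B$ with $|B\cap F_t|\le\beta_t$ for $0\le t\le m$.

**Lemma 7.** *Until the run is over, $\mathcal A$ behaves on $M_1$ and $M_2$, from the bases of line 3, exactly as it does against the adversary.*

**Proof.** Since $\mathcal A$ is deterministic, it suffices to check the circuits shown to it in each round $s$.

Consider a set $B_1+e-e'$. By (3.8), it satisfies every constraint of $M_1$ with index $t>s$. The other constraints are those of $M_1^s$. Hence $B_1$ is a base of $M_1$ and has the same fundamental circuits in $M_1$ as in $M_1^s$.

Next let $e$ be requested in round $s$, and consider $B'=B_2+e-e'$. For $t>s$, (3.8) gives $|B'\cap F_t|\le|B'\cap R_t|\le\beta_t$. The set $B_2+e$ consists of touched elements, so it avoids $N_s$, and therefore $|B'\cap F_s|=|B'\cap R_s|$. The constraints with $t<s$ are common to $M_2$ and $M_2^s$. Thus $B'$ is a base of $M_2$ if and only if it is a base of $M_2^s$. The same argument shows that every value of $B_2$ is a base of $M_2$. ∎

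**Lemma 8.** *The matroids $M_1$ and $M_2$ have a common base. If $I$ is independent in both, then $|I|<r-r/(1024T)$.*

**Proof.** For each $t\le m$, take $\alpha_t-\alpha_{t+1}$ elements of $P_{t+1}$, including all of $N_t$. This is possible by (3.3) and (3.6). Add $\alpha_{m+1}$ elements of $R_{m+1}$, which has at least $r$ elements by (3.7). The resulting set $B$ has $\alpha_0=r$ elements and satisfies

$$|B\cap R_t|=\alpha_t,\qquad|B\cap F_t|=\alpha_t-d_t=\beta_t\qquad(0\le t\le m).$$

So $B$ is a common base.

If $I$ is independent in $M_1$, then $|I\setminus R_m|\le r-\alpha_m$. If it is independent in $M_2$, then $|I\cap R_m|=|I\cap F_m|\le\beta_m$, because $I$ avoids $N_m$. Hence $|I|\le r-d_m\le r-D/2$, and (3.2) finishes the proof. ∎

## 4 Discrepancy Approach

It remains to make good selections with $\gamma$ small, since (3.1) then permits many rounds. Sampling each element independently with probability $\rho$ gives an error of order $\sqrt{\rho r}$ on each base. We can do better because successive bases are close to each other. We balance a few reference bases accurately, and pay a sampling error only on the difference between a base and its reference.

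The next lemma provides such a sample. Its proof uses repeated halving, a standard way to turn colorings into samples [13]. It also gives each vector a private coordinate, as in C. Harshaw et al. [10].

**Lemma 9.** *Let $S,A_1,\dots,A_\ell\subseteq E$ and $\rho=2^{-k}$, where $k$ is a positive integer. Let $\lambda_1,\dots,\lambda_\ell>0$ satisfy $\sum_i1/\lambda_i\le1$. There is a random set $P\subseteq S$, containing each element of $S$ with probability $\rho$, such that*

$$\mathbf E\exp\bigl(\theta(|A\cap P|-\rho|A\cap S|)\bigr)\le\exp\bigl(160\,\theta^2(\lambda_i+\rho|A\triangle A_i|)\bigr)$$

*for every $A\subseteq E$, every $i$ and every real $\theta$ with $|\theta|\le1/160$.*

**Proof.** Write $\chi_A$ for the characteristic vector of $A$. For $e\in E$, define

$$a_e=\frac1{\sqrt2}\left(\frac{\chi_{A_1}(e)}{\sqrt{\lambda_1}},\dots,\frac{\chi_{A_\ell}(e)}{\sqrt{\lambda_\ell}},\ \chi_{\{e\}}\right)\in\mathbf R^\ell\times\mathbf R^E.$$

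These vectors have norm at most $1$. Put $S_0=S$. Given $S_j$, draw signs $x_e$ for $e\in S_j$ by Lemma 2, and let $S_{j+1}$ consist of the elements with $x_e=1$. We take $P=S_k$.

For $\sigma\in\mathbf R$ and $z\in\mathbf R^E$, Lemma 2 gives, conditionally on $S_j$,

$$\mathbf E\exp\Bigl(\sum_{e\in S_j}(\sigma\chi_{A_i}(e)+z(e))x_e\Bigr)\le\exp\Bigl(40\sigma^2\lambda_i+40\sum_{e\in S_j}z(e)^2\Bigr).$$

Taking $\sigma=0$ and letting $z\to0$ shows that $\mathbf Ex_e=0$. So each element of $S$ lies in $P$ with probability $\rho$.

The indicator of $e\in S_{j+1}$ is $(1+x_e)/2$. Applying the last inequality to $\sigma/2$ and $z/2$, we obtain

$$\mathbf E\bigl[\exp(\sigma|A_i\cap S_{j+1}|+z(S_{j+1}))\bigm|S_j\bigr]\le\exp\Bigl(10\sigma^2\lambda_i+\frac\sigma2|A_i\cap S_j|+z'(S_j)\Bigr),\tag{4.1}$$

where $z'(e)=z(e)/2+10z(e)^2$ and $z(S)=\sum_{e\in S}z(e)$.

Put $z_0=\theta(\chi_A-\chi_{A_i})$ and $z_{j+1}=z_j'$. We use (4.1) $k$ times, beginning with the last halving, $\sigma=\theta$ and $z=z_0$. This yields

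$$\mathbf E\exp(\theta|A\cap P|)\le\exp\Bigl(\frac{40}3\theta^2\lambda_i+\rho\theta|A_i\cap S|+z_k(S)\Bigr).\tag{4.2}$$

Outside $A\triangle A_i$, the vector $z_k$ vanishes. For $e\in A\triangle A_i$, the numbers $\zeta_j=2^jz_j(e)$ satisfy $|\zeta_0|=|\theta|$ and $\zeta_{j+1}=\zeta_j+20\cdot2^{-j}\zeta_j^2$. Induction gives $|\zeta_j|\le2|\theta|$ and

$$0\le\zeta_j-\zeta_0\le80\theta^2\sum_{h<j}2^{-h}\le160\theta^2\le|\theta|.$$

Hence $z_k(S)\le\rho z_0(S)+160\theta^2\rho|A\triangle A_i|$. Substituting this in (4.2) proves the lemma. ∎

We now fix $\gamma$ by

$$\Lambda=3\log X,\qquad q=\max\left\{16\Lambda,\ \frac{\min\{\sqrt X,r\}}T\right\},\qquad\gamma=80\sqrt{q\Lambda}.\tag{4.3}$$

**Lemma 10.** *If (3.1) holds for this $\gamma$, then the selections at line 7 can be made so that the adversary does not fail.*

**Proof.** We make the selections at random and show that the probability of failure is less than one.

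At the end of round $t$, we apply Lemma 9 to $S=R_t$ with the following reference sets. The sets $U_t$ and $\emptyset$ are included, each with $\lambda=8q$. For each $s\le t$, put $K=t+1-s$. The successive values of $B_1$ in round $s$ can be numbered by integers in $[0,y]$ so that consecutive values differ by one exchange. Divide $[0,y]$ into $\lceil q/K\rceil$ equal intervals. From each interval that contains the number of a value, include one such value, with $\lambda=8qK$. Do the same for $B_2$.

Since $\sum_{K\le T}1/K\le1+\log T\le\Lambda\le q/16$, the sum of the reciprocals $1/\lambda$ is at most

$$\frac2{8q}+2\sum_{K=1}^T\frac{q/K+1}{8qK}\le\frac1{64}+\frac14\Bigl(2+\frac1{16}\Bigr)<1.$$

So Lemma 9 applies, and we let $P_{t+1}$ be its random set.

Let $B$ be a base of round $s$. We claim that some reference set $A_i$ satisfies $\lambda_i+\rho|B\triangle A_i|\le10qK$. If $X\le r^2$, then $\rho y\le X/T^2\le q^2$. The value chosen from the interval of $B$ has $|B\triangle A_i|\le2yK/q$, which proves the claim. If $X>r^2$, then $\rho r\le q$, and the empty set serves.

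Write $Y_j(B)=|B\cap P_j|-\rho|B\cap R_{j-1}|$. We have shown that, for $j>s$ and conditionally on everything before $P_j$ is drawn,

$$\mathbf E\exp(\theta Y_j(B))\le\exp\bigl(1600\,q(j-s)\theta^2\bigr)\qquad(|\theta|\le1/160).\tag{4.4}$$

Now fix $0\le s<t\le T$ and one of the at most $y+2$ positions in the list of bases of round $s$. The base $B$ in that position is determined before $P_{s+1}$ is drawn. Put

$$Z=\sum_{j=s+1}^t(1-\rho)^{t-j}Y_j(B),$$

where a term is zero if $B$ or $P_j$ is never defined. When $B$ and $R_t$ are defined, the identity $|B\cap R_j|=(1-\rho)|B\cap R_{j-1}|-Y_j(B)$ gives

$$Z=(1-\rho)^{t-s}|B\cap R_s|-|B\cap R_t|.$$

Successive conditioning in (4.4) shows that $\mathbf E\exp(\theta Z)\le\exp(1600\,q(t-s)^2\theta^2)$. We take $\theta=\pm\gamma/(3200\,q(t-s))$, which is allowed because $\gamma\le20q$. By Markov's inequality,

$$\Pr\bigl[|Z|\ge\gamma(t-s)\bigr]\le2\exp\bigl(-\gamma^2/(6400q)\bigr)=2X^{-3}.$$

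A violation of (3.5) implies one of these events. Their number is at most $T^2(y+2)\le7XT\le7X^2$.

Since $U_t$ is itself a reference set, the same calculation with a single term bounds the probability of violating (3.6) in a given round by $2X^{-3}$. Finally, the expected total size of the sets $P_j$ is at most $T\rho n\le n/64$, so (3.7) is violated with probability at most $1/8$.

The probability of failure is therefore at most $16/X+1/8$. This is less than one, since $X\ge r\ge8192$ by (3.1). ∎

Combining these lemmas gives the trade-off.

**Theorem 11.** *There is a constant $c>0$ with the following property. Let $r\ge2$, $n\ge6r$, $X\ge r$ and $T\ge1$ be integers such that*

$$T^2\log X\le cr,\qquad T^3\min\{\sqrt X,r\}\log X\le cr^2.\tag{4.5}$$

*For every deterministic pivoting algorithm, there is an input consisting of two nested matroids of rank $r$ on $n$ elements that have a common base, together with initial bases, on which the algorithm does at least one of the following:*

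(1) *it makes more than $nT/32$ requests;*

(2) *it makes more than $X$ exchanges;*

(3) *it does not output a common independent set of size at least $r-r/(1024T)$.*

**Proof.** By (4.3) and (4.5), we have $T^2\sqrt{q\Lambda}\le\max\{12c,\sqrt{3c}\}\,r$. Since $g\le161\sqrt{q\Lambda}$, condition (3.1) holds when $c$ is small enough. By Lemma 10, some execution of the adversary does not fail. Its matroids have a common base by Lemma 8, and the algorithm repeats its run on them by Lemma 7. If neither (1) nor (2) occurs, Lemma 8 gives (3). ∎

Our first corollary counts all steps. Recall the function $\tau=\tau(n,r)$ from Section 1.

**Corollary 12.** *There is a constant $C$ such that the following hold for deterministic pivoting algorithms whenever $n\ge6r$ and $\tau\ge1024C$.*

(1) *For $C/\tau\le\delta\le1/1024$, the optimal worst-case number of steps for finding a common independent set of size at least $(1-\delta)r$ is $\Theta(n/\delta)$.*

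(2) *Finding a common base takes $\Omega(n\tau)$ steps in the worst case. For $n=\Theta(r)$, this is $\Omega(n^{10/7}/\log^{2/7}n)$.*

**Proof.** The upper bound in (1) is Lemma 4. For the lower bound, take $T=\lfloor1/(1024\delta)\rfloor$ and $X=nT$. Then $1\le T\le\eta\tau$, where $\eta=1/(1024C)$, and $\log X\le2\log n$.

If the first term defines $\tau$, then

$$(\tau^2\log n)^7=\frac{r^8\log^3n}{n^2}=\mathrm O(r^7),\qquad T^3\sqrt X\log n\le\eta^{7/2}r^2.$$

If the second term defines $\tau$, then $\tau^2\log n\le\tau^3\log n=r$ and $T^3r\log n\le\eta^3r^2$. In both cases (4.5) holds when $C$ is large.

Since $\delta\le1/(1024T)$, Theorem 11 shows that a correct algorithm makes more than $nT/32=\Omega(n/\delta)$ steps on some input. Part (2) follows by taking $\delta=C/\tau$. ∎

By Observation 3, this covers every deterministic weight-splitting algorithm whose iterations each change one weight for $M_1$ and lower at most one weight for $M_2$, and which sees the matroids only through the resulting bases and the circuits and cocircuits used to update them. If each greedy computation is counted as $n$ iterations, such an algorithm needs $\Omega(n\tau)$ iterations.

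When exchanges are few, the bound on requests is larger.

**Corollary 13.** *Let $r$ be sufficiently large, let $n\ge6r$, and let $X$ be an integer with $r\log r\le X\le r^2$. A deterministic pivoting algorithm that always finds a common base with at most $X$ exchanges makes*

$$\Omega\left(\frac{n\,r^{2/3}}{X^{1/6}\log^{1/3}r}\right)$$

*requests in the worst case. In particular, one that makes $\mathrm O(r\log r)$ exchanges needs $\Omega(n\sqrt{r/\log r})$ requests.*

**Proof.** Take $T=\lfloor\eta\,(r^2/(\sqrt X\log X))^{1/3}\rfloor$ for a small constant $\eta>0$. Then $T\ge1$ for large $r$, and the second condition of (4.5) holds. The first holds because

$$(T^2\log X)^3\le\eta^6r^4(\log X)/X\le2\eta^6r^3.$$

Alternatives (2) and (3) of Theorem 11 are excluded, so the algorithm makes more than $nT/32$ requests on some input. ∎

## 5 Concluding Remarks

Among deterministic pivoting algorithms, the Shigeno–Iwata iteration approaches a common base at the best possible rate throughout the range of Corollary 12. The count $n\sqrt r$ is optimal within $\mathrm O(\sqrt{\log r})$ for those that make $\mathrm O(r\log r)$ exchanges. Without a limit on exchanges we have not closed the gap: for $n=\Theta(r)$ and $n\ge6r$, the exponent for finding a common base lies between $10/7$ and $3/2$.

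The exceptional elements $N_t$ are chosen after the algorithm has acted, and they must lie outside every set examined in $M_2$ during the round. For this reason the proof does not cover randomized algorithms, algorithms that request cocircuits of $M_2$, or algorithms that ask for a circuit in an arbitrary subset. The last operation is permitted in the running-time analysis of [14], although the algorithm there needs only fundamental circuits, fundamental cocircuits and greedy bases. Since our examples have no weights, they also leave open whether the factor $\log(rW)$ is necessary.
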